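\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\allowdisplaybreaks
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[Overflows of Gaussian queues on a discrete grid]{A sharp bound for overflows of Gaussian queues observed on a discrete grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} For a centered Gaussian process $X$ with continuous paths, stationary increments and variance function $\sigma^2$, let $\rho_\delta(u)$ be the probability that $X(t)-ct$ exceeds $u$ on the grid $\{0,\delta,2\delta,\dots\}$, given that it exceeds $u$ at some $t\ge0$. D\c{e}bicki and Jasnovidov showed that $\rho_\delta(u)\to0$ if $\sigma^2$ is sublinear and sufficiently regular. Assuming only that $\sigma^2(t)=o(t)$ and that $\Var(X(2t)-2X(t))$ grows at least logarithmically, we prove that
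\[
\limsup_{u\to\infty}\rho_\delta(u)\le 1/\sqrt2 .
\]
Every number in $[0,1/\sqrt2]$ is the limit of $\rho_\delta(u)$ for some such input with mixing increments and regularly varying variance. Without the growth assumption the upper limit can be $1$. The constant comes from a general inequality: if $\sigma^2(t)\to\infty$, then $\sup_{t\in\R}(2X(t)-\sigma^2(t))$ stochastically dominates a $\chi^2_1$ random variable.

\section{Introduction}\label{s.intro}

Let $X(t)$, $t\in\R$, be a centered Gaussian process with continuous paths, stationary increments, $X(0)=0$ and variance function $\sigma^2$. We call such a process an \emph{input}. A fluid queue with input $X$ and service rate $c>0$ has stationary buffer content $Q_X$, and its counterpart on the grid $G_\delta=\{0,\delta,2\delta,\dots\}$ has content $Q_{\delta,X}$, where
\[
Q_X=\sup_{t\ge0}\,(X(t)-ct),\qquad Q_{\delta,X}=\sup_{t\in G_\delta}(X(t)-ct).
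\]

The tail of $Q_X$ is known exactly under regularity conditions on $\sigma^2$; see \cite{HP,Die,DL}. A simulation or a measurement, however, gives access only to $Q_{\delta,X}$. The loss is described by
\[
\rho_\delta(u)=\PP(Q_{\delta,X}>u\mid Q_X>u)=\frac{\PP(Q_{\delta,X}>u)}{\PP(Q_X>u)},
\]
the proportion of overflows that the grid detects. Related comparisons were made in \cite{Pit04} for stationary Gaussian processes, in \cite{BCM} for Brownian motion and in \cite{BI} for L\'evy processes.

For Gaussian queues, D\c{e}bicki and Jasnovidov \cite[Theorem 2.1 and Remark 2.2]{DJ} found three scenarios, according to the value of
\[
\varphi=\lim_{t\to\infty}\sigma^2(t)/t .
\]
The limit of $\rho_\delta(u)$ is $1$ if $\varphi=\infty$, a ratio of Pickands constants if $\varphi\in(0,\infty)$, and $0$ if $\varphi=0$. In the last case they assume that $\sigma^2$ is regularly varying at $0$ with a positive index and at $\infty$ with an index in $(0,1)$, and that it has two continuous, ultimately monotone derivatives.

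In this contribution we determine how much of the scenario $\varphi=0$ is due to the sublinear variance and how much to the regularity. The limit $0$ depends on the monotonicity of the derivatives. For the analytic variance function
\[
\sigma^2(t)=(1+t^2)^\alpha-1+a(1-\cos\pi t),\qquad \alpha\in(0,1/2),\ a>0,
\]
which meets all the other assumptions, $\rho_1(u)$ has a positive limit. What survives is a universal lower bound on the loss. If $\varphi=0$ and $\Var(X(2t)-2X(t))$ grows at least logarithmically, then
\begin{equation}\label{eq.intro}
\PP(Q_X>u)\ge(\sqrt2-o(1))\,\PP(Q_{\delta,X}>u),\qquad u\to\infty .
\end{equation}
Thus every fixed grid asymptotically misses at least $29\%$ of the overflows. No smoothness or regular variation is needed, and the same holds for any observation times that are at least $\delta$ apart, even if they are tuned to $X$ and $u$. The constant $\sqrt2$ is attained by an input with mixing increments. For $\delta=1$ its variance differs from that of a fractional Brownian motion by $o(1)$ at infinity. We also show that the growth assumption cannot be omitted.

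The reason for \eqref{eq.intro} is that, when increments are stationary, the variance cannot fall away from a local maximum faster than the process decorrelates. This bounds the drift in the Piterbarg constant that governs a neighbourhood of a grid point. We then prove that the random straight line has the smallest two-sided Piterbarg constant among all inputs whose variance tends to infinity.

{\it Outline of the paper.} Section \ref{s.prel} contains the assumptions and the inequality for Piterbarg constants. The main results are stated in Section \ref{s.main}, and the extremal inputs are constructed in Section \ref{s.ex}. All proofs are in Section \ref{s.proofs}.

\section{Notation and preliminary results}\label{s.prel}

We write $N$ for a standard normal random variable, $\Phi$ for its distribution function and $\Psi=1-\Phi$. By $B_H$, $H\in(0,1]$, we denote fractional Brownian motion with variance $|t|^{2H}$, so that $B_1(t)=tN$. Our assumption on the input is the following.

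\medskip
\noindent{\bf C}: $\varphi=0$ and $\displaystyle\liminf_{t\to\infty}\frac{4\sigma^2(t)-\sigma^2(2t)}{\ln t}>0$.
\medskip

The numerator equals $\Var(X(2t)-2X(t))$. Condition {\bf C} holds whenever $\varphi=0$ and $\sigma^2$ is regularly varying at $\infty$ with a positive index. It implies that $\sigma(t)\to\infty$ and that $\sigma(t)>0$ for $t\ne0$. Under {\bf C} let
\begin{equation}\label{eq.beta}
\beta=\max\Big(0,\ \limsup_{s\to\infty,\ h\downarrow0}\frac{2\sigma^2(s)-\sigma^2(s+h)-\sigma^2(s-h)}{2\sigma^2(h)}\Big),
\qquad
\theta_u=\inf_{s>0}\frac{u+cs}{\sigma^2(s)} .
\end{equation}
The first quotient is minus the correlation of $X(h)$ and $X(s+h)-X(s)$, so $\beta\in[0,1]$. Since $\varphi=0$, we have $\theta_u\to\infty$. If $\sigma^2(t)\sim t^{2\alpha}$ with $\alpha<1/2$, then $\theta_u$ is of order $u^{1-2\alpha}$.

For an input $Y$ with variance function $v$ and for $b\ge0$, the two-sided \emph{Piterbarg constant} is
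\[
\cP_Y^b=\EE\Big(\sup_{t\in\R}e^{Y(t)-(1+b)v(t)/2}\Big)\in[1,\infty].
\]
We refer to \cite{Pit96,BDHL,DT} for constants of this type and for earlier bounds, which concern fractional Brownian motion and other self-similar processes. Two classical values, for $b>0$, are
\begin{equation}\label{eq.values}
\cP^b_{B_1}=\sqrt{1+\frac1b},\qquad \cP^b_{B_{1/2}}=1+\frac2b-\frac1{2b+1}.
\end{equation}
The next result shows that the first value is the minimum.

\begin{theo}\label{t.chi}
Let $Y$ be an input with variance function $v$ such that $v(t)\to\infty$ as $t\to\infty$. Then for all $a,x>0$
\begin{equation}\label{eq.chi}
\PP\Big(\sup_{t\in\R}\big(Y(t)-\tfrac a2v(t)\big)>x\Big)\ge\PP(N^2>2ax).
\end{equation}
Consequently $\cP^b_Y\ge\sqrt{1+1/b}$ for all $b>0$, and $\cP_Y^0=\infty$. Both inequalities are equalities for $Y=B_1$.
\end{theo}

\begin{remark}
One time point gives half of the right-hand side of \eqref{eq.chi}. The other half does not follow from Slepian's inequality, because the two branches of $B_1$ have correlation $-1$. It requires stationarity of the increments: the process $|t|N$ has the same variance as $B_1$ and gives only half.
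\end{remark}

\section{Main Results}\label{s.main}

For a set $G\subset[0,\infty)$ of observation times put
\[
\rho_G(u)=\PP\big(X(t)-ct>u\text{ for some }t\in G\ \big|\ Q_X>u\big),
\]
so that $\rho_\delta=\rho_{G_\delta}$. We call $G$ \emph{$\delta$-separated} if its distinct points are at least $\delta$ apart, and we read $1/\infty$ as $0$. We begin with the universal bound.

\begin{theo}\label{t.bound}
Let $X$ be an input satisfying {\bf C}. For each $u$ let $G(u)\subset[0,\infty)$ be a deterministic $\delta_u$-separated set, where $\delta_u\theta_u\to\infty$. This includes $G(u)=G_\delta$ for every fixed $\delta>0$. Then
\begin{equation}\label{eq.main}
\limsup_{u\to\infty}\rho_{G(u)}(u)\le\sqrt{\frac{\beta}{1+\beta}}\le\frac1{\sqrt2}.
\end{equation}
If in addition $\sigma^2$ is regularly varying at $0$ with index $2H\in(0,2]$, then
\begin{equation}\label{eq.mainH}
\limsup_{u\to\infty}\rho_{G(u)}(u)\le 1/\cP^{\beta}_{B_H}.
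\end{equation}
\end{theo}

\begin{remark}
Suppose that {\bf C} holds and that $\sigma^2$ has an ultimately monotone second derivative. This derivative tends to $0$, since $\varphi=0$. The numerator of the first quotient in \eqref{eq.beta} is then $o(h^2)$, and $\beta=0$ by \eqref{eq.lin} below. Hence \eqref{eq.main} contains the case $\varphi=0$ of \cite[Remark 2.2]{DJ}.
\end{remark}

Both bounds are attained, for all values of $\beta$ and $H$.

\begin{theo}\label{t.sharp}
Let $c,\delta>0$, $\alpha\in(0,1/2)$, $H\in(0,1]$ and $b\in[0,1]$. There is an input with mixing increments and $\beta=b$, whose variance is regularly varying with index $2\alpha$ at $\infty$ and with index $2H$ at $0$, such that
\[
\lim_{u\to\infty}\rho_\delta(u)=1/\cP^b_{B_H}.
\]
For $H=1$ this limit is $\sqrt{b/(1+b)}$.
\end{theo}

Theorems \ref{t.bound} and \ref{t.sharp}, together with \eqref{eq.values}, identify all possible limits.

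\begin{cor}
Fix $c,\delta>0$. The set of numbers that occur as $\lim_{u\to\infty}\rho_\delta(u)$ for inputs satisfying {\bf C} is exactly $[0,1/\sqrt2]$. If $\sigma^2$ is also required to be regularly varying at $0$ with index $1$, this set is exactly $[0,3/8]$.
\end{cor}

Finally, sublinearity of the variance alone gives no bound.

\begin{theo}\label{t.one}
For all $c,\delta>0$ there is an input with continuously differentiable paths and $\varphi=0$ such that $\limsup_{u\to\infty}\rho_\delta(u)=1$.
\end{theo}

Thus the second part of {\bf C} cannot be omitted. We do not claim that the logarithm is the weakest growth that suffices.

\section{Examples}\label{s.ex}

In this section $\delta=1$. Our examples have a variance with peaks near the odd integers. Given $\alpha\in(0,1/2)$, $H\in(0,1]$ and $b\in(0,1]$, put $\gamma=(1-2\alpha)/4$ and consider the following conditions.

\medskip
\noindent{\bf D1}: $\sigma^2(t)=t^{2\alpha}+O(1)$ as $t\to\infty$, $\sigma^2$ is regularly varying at $0$ with index $2H$, and $\beta\le b$.

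\smallskip
\noindent{\bf D2}: There are even functions $D_s$, nondecreasing on $[0,1]$, such that, as $s\to\infty$ through the odd integers,
\[
\sigma^2(s+h)-\sigma^2(s)=2\alpha s^{2\alpha-1}h\,(1+o(1))-D_s(h)
\]
uniformly in $|h|\le1$, and $D_s(h)/\sigma^2(h)\to b$ uniformly in $0<|h|\le s^{-\gamma}$.

\begin{prop}\label{p.D}
If an input satisfies {\bf D1--D2}, then $\beta=b$ and, for every $c>0$,
\[
\lim_{u\to\infty}\rho_1(u)=1/\cP^b_{B_H}.
\]
Moreover, $\rho_G(u)\to0$ for every fixed $G$ at a positive distance from the odd integers.
\end{prop}

The last statement applies to $G_{2/k}$ for every odd $k$. For these inputs, therefore, there are arbitrarily fine grids that detect a vanishing proportion of the overflows, while $G_1$ detects a positive one.

\subsection{Gaussian integrated processes}
The function $V(t)=(1+t^2)^\alpha-1$ is a Bernstein function of $t^2$, so it is the variance of an input. Adding an independent random sinusoid gives
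\begin{equation}\label{eq.exA}
\sigma^2(t)=V(t)+a(1-\cos\pi t),\qquad a>0 .
\end{equation}
This input is the integral of a smooth stationary Gaussian process.

\begin{cor}\label{c.A}
For $\alpha\in(0,1/2)$ the input \eqref{eq.exA} satisfies
\[
\lim_{u\to\infty}\rho_1(u)=\frac1{\sqrt2}\sqrt{\frac{a\pi^2}{a\pi^2+\alpha}} .
\]
Moreover, for every $\ve>0$ there are $\kappa>0$ and $(\kappa/\theta_u)$-separated sets $G(u)$ such that $\liminf_{u\to\infty}\rho_{G(u)}(u)\ge1-\ve$.
\end{cor}

Hence the assumption $\delta_u\theta_u\to\infty$ in Theorem \ref{t.bound} cannot be replaced by $\liminf\delta_u\theta_u>0$.

\subsection{Inputs with mixing increments}
A periodic component is not needed. It is enough that oscillations of higher frequency keep their phase for longer. Let $\Lambda(d\lambda)=\lambda^{-1-H}d\lambda$ on $[1,\infty)$ and
\[
g(x)=\int(1-e^{-\lambda x})\Lambda(d\lambda),\qquad
r(t)=\cos(\pi t)\int\exp\big(-\lambda\sin^2\pi t-e^{-\lambda}t^2\big)\Lambda(d\lambda).
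\]
Since $e^{-\lambda\sin^2\pi t}=e^{-\lambda/2}e^{(\lambda/2)\cos2\pi t}$, the function $r$ is a mixture of products of stationary covariance functions. Therefore
\begin{equation}\label{eq.exB}
\sigma^2(t)=V(t)+(1-b)\,g(\pi^2t^2)+b\,(r(0)-r(t))
\end{equation}
is the variance of a Gaussian process with stationary increments.

\begin{cor}\label{c.B}
For $\alpha\in(0,1/2)$, $H\in(0,1]$ and $b\in[0,1]$, formula \eqref{eq.exB} defines an input with all the properties listed in Theorem \ref{t.sharp}, for $\delta=1$ and every $c>0$.
\end{cor}

For $H=b=1$ this input has $\sigma^2(t)=t^{2\alpha}+o(1)$ as $t\to\infty$ and $\rho_1(u)\to1/\sqrt2$. For $B_\alpha$, whose variance is exactly $t^{2\alpha}$, the limit is $0$.

\section{Proofs}\label{s.proofs}

The symbols $\CC,\CC_1,\CC_2$ stand for positive constants whose values may change. We use the following standard facts, for $m>0$ and $x\ge0$:
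\begin{equation}\label{eq.psi}
\Psi\big(\sqrt{m^2+x}\big)\le\Psi(m)e^{-x/2},\quad
\frac{\Psi(m-x/m)}{\Psi(m)}\le e^{x(1+m^{-2})},\quad
\lim_{m\to\infty}\frac{\Psi(m-x/m)}{\Psi(m)}=e^x,
\end{equation}
where the limit is locally uniform in $x$.

We also use the shift invariance of \cite{KSH,DY}. Let $Y$ be centered Gaussian with stationary increments, $Y(0)=0$ and variance $v$, and let $U=Y-v/2$. Then
\begin{equation}\label{eq.shift}
U(j+\cdot)-U(j)\ \text{ has, under } e^{U(j)}d\PP,\ \text{ the law of } U \text{ under }\PP .
\end{equation}
Indeed, the change of measure preserves covariances and adds $\frac12(v(j+t)-v(j)-v(t))$ to the mean of $Y(j+t)-Y(j)$.

Assume {\bf C}. There is a symmetric spectral measure $\nu$ with $\sigma^2(t)=\int|e^{i\omega t}-1|^2\nu(d\omega)$; a quadratic term is excluded by $\varphi=0$. The continuous function
\[
\sigma^2(h)-\tfrac14\sigma^2(2h)=\int(1-\cos\omega h)^2\nu(d\omega)
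\]
has no zero $h>0$, because it would then vanish at all multiples of $h$. Hence
\begin{equation}\label{eq.log}
\sigma^2(h)\ge\int(1-\cos\omega h)^2\nu(d\omega)\ge\CC\ln(1+h^2),\qquad h\ge1 .
\end{equation}
For $0<h\le1$ and $k=\lceil1/h\rceil\le 2/h$, subadditivity of $\sigma$ gives $\sigma(h)\ge\sigma(kh)/k$. So for some $c_0>0$
\begin{equation}\label{eq.lin}
\sigma(h)\ge c_0\min(|h|,1),\qquad h\in\R .
\end{equation}

For $s>0$ and $F\subset\R$ we write, suppressing $u$,
\[
A_s=\{X(s)>u+cs\},\quad A_s(F)=\bigcup_{h\in F}A_{s+h},\quad
m_s=\frac{u+cs}{\sigma(s)},\quad \vt_s=\frac{u+cs}{\sigma^2(s)}\ge\theta_u .
\]
Thus $\PP(A_s)=\Psi(m_s)$ and
\begin{equation}\label{eq.m}
m_s^2=\vt_s(u+cs)=\vt_s^2\sigma^2(s).
\end{equation}
In particular $m_s\to\infty$ uniformly in $s$ as $u\to\infty$. Let
\begin{gather*}
k_s(h)=\Cov(X(s+h)-X(s),X(s))=\tfrac12\big(\sigma^2(s+h)-\sigma^2(s)-\sigma^2(h)\big),\\
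R_s(h)=X(s+h)-X(s)-\frac{k_s(h)}{\sigma^2(s)}X(s),\qquad d_s(h)=\vt_s^2k_s(h)-\vt_sch .
\end{gather*}
The process $R_s$ is independent of $X(s)$, and $|k_s(h)|/\sigma^2(s)\le\sigma(h)/\sigma(s)$. Suppose that $F\ni0$ is compact and that $\sigma(h)<\sigma(s)$ on $F$. Solving the inequality $X(s+h)>u+c(s+h)$ for $X(s)$ gives
\begin{equation}\label{eq.exact}
\PP(A_s(F))=\EE\,\Psi\Big(m_s-\frac{W}{m_s}\Big),\qquad
W=\sup_{h\in F}\frac{\vt_sR_s(h)+d_s(h)}{1+k_s(h)/\sigma^2(s)}\ge0 .
\end{equation}
Finally, put
\[
\Pi^b_\vt(F)=\EE\Big(\sup_{h\in F}e^{\vt X(h)-(1+b)\vt^2\sigma^2(h)/2}\Big).
\]

The first lemma is a finite form of Theorem \ref{t.chi}. Its error term does not depend on the process, which is why \eqref{eq.main} needs no assumption at $0$.

\begin{lem}\label{l.lattice}
Let $Y(k)$, $k\in\mathbb Z$, be centered Gaussian with stationary increments, $Y(0)=0$ and variance $v$. Suppose that $v(k)\ge v(1)=z^2$ for $1\le k\le n$, where $z>0$. Then
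\[
\PP\Big(\max_{|k|\le n}\big(Y(k)-\tfrac12v(k)\big)>\tfrac12z^2\Big)\ge\PP(|N|>z)-\frac1{n+1}.
\]
\end{lem}

The next two lemmas take the place of the double-sum estimate and the local lemma in the method of Pickands and Piterbarg \cite{Pit96}.

\begin{lem}\label{l.sum}
Assume {\bf C}. Let $K$ be fixed, $\delta_u\le1$ and $\delta_u\theta_u\to\infty$. Let $G(u)\subset[1,\infty)$ be $\delta_u$-separated, and for $s\in G(u)$ let $F_s\subset[-\delta_u/4,\delta_u/4]$ have at most $K$ points. Then, as $u\to\infty$,
\[
\PP\Big(\bigcup_{s\in G(u)}A_s(F_s)\Big)=(1-o(1))\sum_{s\in G(u)}\PP(A_s(F_s)).
\]
\end{lem}

\begin{lem}\label{l.local}
Assume {\bf C} and let $b>\beta$. There is $S\ge1$ such that, for all $K,\ve>0$ and all sufficiently large $u$,
\[
\PP(A_s(F))\ge\big(\Pi^b_{\vt_s}(F)-\ve\big)\PP(A_s)
\]
for every $s\ge S$ and every set $F=-F\ni0$ of at most $K$ points on which $\vt_s\sigma\le K$.
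\end{lem}

The last lemma is standard and is used only for the examples.

\begin{lem}\label{l.conv}
Let $\sigma^2$ be regularly varying at $0$ with index $2H\in(0,2]$. There is $\eta>0$ such that $\Pi^b_\vt([-\eta,\eta])\to\cP^b_{B_H}$ as $\vt\to\infty$, for every $b>0$. The limit is finite and continuous in $b>0$.
\end{lem}

The four lemmas are proved in Section \ref{s.lemmas}.

\subsection{Proof of Theorem \ref{t.chi}}
Let $z^2=2ax$. Since $v$ is continuous and tends to infinity, the equation $a^2v(\tau)=z^2$ has a largest solution $\tau>0$, and $a^2v(k\tau)\ge z^2$ for all $k\ge1$. Apply Lemma \ref{l.lattice} to the sequence $aY(k\tau)$. This gives
\begin{equation}\label{eq.finite}
\PP\Big(\max_{|k|\le n}\big(Y(k\tau)-\tfrac a2v(k\tau)\big)>x\Big)\ge\PP(N^2>2ax)-\frac1{n+1},
\end{equation}
and \eqref{eq.chi} follows as $n\to\infty$. Taking $a=1+b$ we obtain $\cP_Y^b\ge\EE e^{N^2/(2a)}=\sqrt{1+1/b}$, and $b\downarrow0$ gives $\cP^0_Y=\infty$. For $Y(t)=tN$ the supremum in \eqref{eq.chi} equals $N^2/(2a)$. \qed

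\subsection{Proof of Theorem \ref{t.bound}}
We may assume that $\delta_u\le1$. Fix $b>\beta$, and put $a=1+b$. Fix also a positive number $L$, with $L<\sqrt{1+1/b}$ for the proof of \eqref{eq.main} and $L<\cP^b_{B_H}$ for the proof of \eqref{eq.mainH}. We first find $K$ and sets $F(\vt)=-F(\vt)\ni0$ such that, for all large $\vt$,
\begin{equation}\label{eq.F}
\#F(\vt)\le K,\qquad \vt\sigma\le K\ \text{ on }F(\vt),\qquad \Pi^b_\vt(F(\vt))\ge L .
\end{equation}

\smallskip
\noindent\underline{\emph{General case.}}
Since $\sqrt{1+1/b}=1+\int_0^\infty e^x\PP(N^2>2ax)\,dx$, there are $0=x_0<x_1<\dots<x_l$ and $n$ such that
\[
1+\sum_{i=1}^l(e^{x_i}-e^{x_{i-1}})\Big(\PP(N^2>2ax_i)-\frac1{n+1}\Big)\ge L .
\]
Let $\tau_i$ be the largest solution of $a\vt^2\sigma^2(\tau)=2x_i$, and let
\[
F(\vt)=\{k\tau_i:\ |k|\le n,\ 1\le i\le l\}.
\]
This set has at most $(2n+1)l$ points, and $\vt\sigma\le n\sqrt{2x_l}$ on it by subadditivity. The random variable $M=\max_{F(\vt)}(\vt X-a\vt^2\sigma^2/2)$ is nonnegative, so
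\[
\Pi^b_\vt(F(\vt))=\EE e^M\ge1+\sum_{i=1}^l(e^{x_i}-e^{x_{i-1}})\PP(M>x_i)\ge L,
\]
by \eqref{eq.finite} with $Y=\vt X$.

\smallskip
\noindent\underline{\emph{Regularly varying case.}}
Choose a finite set $F_0=-F_0\ni0$ with $\EE\max_{t\in F_0}e^{B_H(t)-a|t|^{2H}/2}>L$. Let $q=q(\vt)$ be the smallest positive solution of $\vt\sigma(q)=1$. The covariances of $\vt X(q\,\cdot)$ converge to those of $B_H$ as $\vt\to\infty$, so $F(\vt)=qF_0$ satisfies \eqref{eq.F}.

\smallskip
\noindent\underline{\emph{Conclusion.}}
Take $S$ from Lemma \ref{l.local}, and fix $t$ with $\sigma(t)>\max_{[0,S]}\sigma$. By the Borell--TIS inequality,
\[
\PP\Big(\sup_{s\in[0,S]}X(s)>u\Big)=o(\PP(A_t))=o(\PP(Q_X>u)).
\]
We may therefore assume that $G(u)\subset[S,\infty)$. Put $F_s=F(\vt_s)$. By \eqref{eq.lin} and \eqref{eq.F}, for large $u$ every $h\in F_s$ satisfies $|h|\le K/(c_0\theta_u)\le\delta_u/4$. Lemmas \ref{l.sum} and \ref{l.local} give
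\begin{equation}\label{eq.lower}
\PP(Q_X>u)\ge\PP\Big(\bigcup_{s\in G(u)}A_s(F_s)\Big)\ge(L-o(1))\sum_{s\in G(u)}\PP(A_s).
\end{equation}
Hence $\limsup\rho_{G(u)}(u)\le1/L$. Now let $L$ increase to its upper bound and then let $b\downarrow\beta$. For \eqref{eq.mainH}, note that $\cP^b_{B_H}\uparrow\cP^\beta_{B_H}$ by monotone convergence. \qed

\subsection{Proof of Proposition \ref{p.D}}
Condition {\bf D1} implies {\bf C}. For $h=s^{-\gamma}$ we have $s^{2\alpha-1}h=h^5=o(\sigma^2(h))$ by \eqref{eq.lin}. So {\bf D2} gives $\beta\ge b$, and hence $\beta=b$.

Let $\Sigma(u)$ be the sum of $\PP(A_s)$ over the positive odd integers $s$. By Lemma \ref{l.sum} with $F_s=\{0\}$,
\begin{equation}\label{eq.Sigma}
\PP(Q_{1,X}>u)\ge(1-o(1))\Sigma(u).
\end{equation}
In view of \eqref{eq.mainH}, the limit of $\rho_1(u)$ will follow from
\begin{equation}\label{eq.upper}
\PP(Q_X>u)\le\sum_{s\text{ odd}}\PP\big(A_s([-1,1])\big)\le\big(\cP^b_{B_H}+o(1)\big)\Sigma(u).
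\end{equation}
The first inequality is clear. For the second, note that $\EE\sup_{|h|\le1}X(s+h)$ does not depend on $s$. The Borell--TIS inequality therefore gives, for closed $I\subset[-1,1]$ and large $u$,
\begin{equation}\label{eq.borell}
\PP(A_s(I))\le\exp\Big(-\frac{(u+cs-\CC)^2}{2\max_{h\in I}\sigma^2(s+h)}\Big).
\end{equation}

\smallskip
\noindent\emph{Localization.}
The function $f(x)=(1+cx)^2/x^{2\alpha}$ has a unique minimum at $t_*=\alpha/(c(1-\alpha))$. It tends to infinity at $0$ and is superlinear at $\infty$. Given $\ve>0$, condition {\bf D1} thus provides $\ve'>0$ such that, for large $u$ and $|s/u-t_*|>\ve$, the bound \eqref{eq.borell} with $I=[-1,1]$ is at most
\[
\exp\big(-\tfrac12u^{2-2\alpha}(f(t_*)+\ve'+\ve's/u)\big).
\]
For the odd $s$ nearest to $ut_*$ we have $\ln\PP(A_s)\sim-\frac12u^{2-2\alpha}f(t_*)$. So the terms with $|s/u-t_*|>\ve$ contribute $o(\Sigma(u))$ to the middle sum in \eqref{eq.upper}. This remains true for $\ve=\ve_u$ tending to $0$ slowly enough.

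Let $J_u$ be the set of odd $s$ with $|s/u-t_*|\le\ve_u$. All estimates below are uniform in $s\in J_u$. Writing $\vt=\vt_s$, we have
\begin{equation}\label{eq.J}
\vt\asymp u^{1-2\alpha},\qquad \alpha\vt s^{2\alpha-1}\to\alpha(1+ct_*)/t_*=c .
\end{equation}

\smallskip
\noindent\emph{Estimation away from the peaks.}
Let $I=\{h:s^{-\gamma}\le|h|\le1\}$. By {\bf D2} and \eqref{eq.lin}, for $h\in I$,
\[
\sigma^2(s+h)\le\sigma^2(s)-D_s(s^{-\gamma})+O(1/\vt)\le\sigma^2(s)-\CC\vt^{-1/2}.
\]
Then \eqref{eq.borell} yields
\[
\PP(A_s(I))\le\exp\big(-\tfrac12m_s^2+\CC_1\vt-\CC_2\vt^{3/2}\big)=o(\PP(A_s)),
\]
since $m_s$ grows only polynomially in $u$. Together with the localization and \eqref{eq.Sigma}, this proves the last statement of the proposition.

\smallskip
\noindent\emph{Estimation near the peaks.}
Let $F=[-s^{-\gamma},s^{-\gamma}]$ and fix $\ve\in(0,b/4)$. By {\bf D2} and \eqref{eq.J}, uniformly in $h\in F$,
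\[
d_s(h)=o(1)\vt|h|-\tfrac12(1+b+o(1))\vt^2\sigma^2(h).
\]
By \eqref{eq.lin} we have $c_0\vt|h|\le\vt\sigma(h)\le1+\vt^2\sigma^2(h)$. So for large $u$
\[
d_s(h)\le\ve-\tfrac12(1+b-\ve)\vt^2\sigma^2(h),\qquad h\in F .
\]
The denominator in \eqref{eq.exact} tends to $1$ uniformly on $F$. Hence, by \eqref{eq.psi},
\[
\frac{\PP(A_s(F))}{\PP(A_s)}\le\EE\exp\Big((1+\ve)\sup_{h\in F}\big(\vt R_s(h)+d_s(h)\big)\Big).
\]
The process $X(s+\cdot)-X(s)$ has the law of $X$ and is the sum of $R_s$ and an independent centered process. By Jensen's inequality, the right-hand side can only increase if $R_s$ is replaced by $X$. It is therefore at most
\[
e^{2\ve}\,\Pi^{b'}_{(1+\ve)\vt}([-\eta,\eta]),\qquad\text{where } 1+b'=\frac{1+b-\ve}{1+\ve}>1 .
\]
Let $u\to\infty$ and then $\ve\to0$. Lemma \ref{l.conv} gives $\PP(A_s(F))\le(\cP^b_{B_H}+o(1))\PP(A_s)$, which completes the proof of \eqref{eq.upper}. \qed

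\subsection{Proof of Corollary \ref{c.A}}
We have $\sigma^2(h)\sim(\alpha+a\pi^2/2)h^2$ as $h\to0$. Condition {\bf D2} holds with
\[
H=1,\qquad D_s(h)=a(1-\cos\pi h),\qquad b=\frac{a\pi^2}{a\pi^2+2\alpha}.
\]
The second difference of $V$ at $s$ with step $h$ is $o(h^2)$ as $s\to\infty$. That of the periodic term is at most $2a(1-\cos\pi h)$ in absolute value. Thus $\beta\le b$ and {\bf D1} holds. Proposition \ref{p.D} and \eqref{eq.values} give the limit.

For the second claim, let $L=(1-\ve)\cP^b_{B_1}$, with $\ve<1$, and take the sets $F_s=q(\vt_s)F_0$ from the proof of Theorem \ref{t.bound}. For $s\in J_u$ we have $q(\vt_s)\asymp1/\vt_s\asymp1/\theta_u$. So $\bigcup_{s\in J_u}(s+F_s)$ is $(\kappa/\theta_u)$-separated for some $\kappa>0$. By the second inequality in \eqref{eq.lower}, applied to $J_u$, an overflow occurs on this set with probability at least $(L-o(1))\Sigma(u)$. The claim follows from \eqref{eq.upper}. \qed

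\subsection{Proofs of Corollary \ref{c.B} and Theorem \ref{t.sharp}}
As $x\downarrow0$,
\begin{equation}\label{eq.g}
g(x)\sim\frac{\Gamma(1-H)}Hx^H\quad(H<1),\qquad g(x)\sim x\ln\frac1x\quad(H=1).
\end{equation}
Also $r(0)-r(h)=g(\sin^2\pi h)+O(h^2)$. Hence $\sigma^2(h)\sim g(\pi^2h^2)$ and $h^2=o(\sigma^2(h))$. In particular, $\sigma^2$ is regularly varying at $0$ with index $2H$, and the process has a continuous version.

By dominated convergence, $r(t)\to0$ as $t\to\infty$, so $\sigma^2(t)=t^{2\alpha}+H^{-1}-1+o(1)$. The covariance of two increments therefore tends to $0$ as they are shifted apart. For a Gaussian process this means that the increments are mixing.

The first two terms of \eqref{eq.exB} have bounded second derivatives on $[1,\infty)$, so their second differences are $O(h^2)=o(\sigma^2(h))$. By the Cauchy--Schwarz inequality, the second difference of the third term is at most $2b(r(0)-r(h))=(2b+o(1))\sigma^2(h)$ in absolute value. Thus $\beta\le b$. If $b=0$, Theorem \ref{t.bound} finishes the proof. If $b>0$, we have verified {\bf D1}, and it remains to verify {\bf D2}.

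For all $y,t>0$ we have $|\frac{\partial}{\partial t}e^{-yt^2}|\le1/t$. Hence, for odd $s\ge3$ and $|h|\le1$,
\[
\sigma^2(s+h)-\sigma^2(s)=V(s+h)-V(s)+O(|h|/s)-D_s(h),
\]
where
\[
D_s(h)=b\int\big(1-\cos(\pi h)e^{-\lambda\sin^2\pi h}\big)\exp(-e^{-\lambda}s^2)\,\Lambda(d\lambda).
\]
Since $1/s=o(s^{2\alpha-1})$, this is the expansion in {\bf D2}. The function $D_s$ is even. It is nondecreasing on $[0,1]$ because $ye^{-\lambda(1-y^2)}$ increases with $y=\cos\pi h$.

Clearly $D_s(h)\le b\,g(\sin^2\pi h)+O(h^2)$. Keeping only $\lambda\ge3\ln s$ in the integral, we also get
\[
D_s(h)\ge be^{-1/s}\Big(g(\sin^2\pi h)-\pi^2h^2\int_1^{3\ln s}\lambda^{-H}d\lambda\Big).
\]
For $|h|\le s^{-\gamma}$ the last integral is $O(\ln(1/|h|))$ if $H<1$, and $O(\ln\ln(1/|h|))$ if $H=1$. By \eqref{eq.g}, the subtracted term is $o(\sigma^2(h))$ in both cases. So {\bf D2} holds, and Proposition \ref{p.D} gives Corollary \ref{c.B}.

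For Theorem \ref{t.sharp}, take the input $X(t/\delta)$ and apply the corollary with service rate $c\delta$. \qed

\subsection{Proof of Theorem \ref{t.one}}
By a change of time scale we may take $\delta=1$. Let $\xi_k=(\xi_{k,1},\xi_{k,2})$ be independent standard normal vectors. For numbers $T_k\ge k^2$ to be chosen, set
\[
S_k(t)=\frac{\sqrt{T_k}}k\Big(\xi_{k,1}\big(\cos\tfrac t{T_k}-1\big)+\xi_{k,2}\sin\tfrac t{T_k}\Big),\qquad
X_n=\sum_{k\le n}S_k,\qquad X=\sum_{k\ge1}S_k .
\]
Since $|S_k'|\le|\xi_k|/(k\sqrt{T_k})$, the process $X$ is an input with continuously differentiable paths. Moreover,
\[
\Var S_k(t)\le k^{-2}\min(t^2/T_k,4T_k)\le2|t|/k^2,
\]
so $\varphi=0$ by dominated convergence. We shall choose $T_k$ so that $2\pi,1/T_1,1/T_2,\dots$ are rationally independent.

\smallskip
\noindent\emph{One step of the construction.}
Fix $T_1,\dots,T_{n-1}$ with this property and let $T=T_n\to\infty$. We claim that
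\begin{equation}\label{eq.step}
\PP(Q_{1,X_n}>T\mid Q_{X_n}>T)\to1 .
\end{equation}
Write $Z=X_{n-1}$, $\zeta=(\xi_1,\dots,\xi_{n-1})$, $Q=Q_{X_n}$ and $M=Q_{S_n}$. Then $\sup|Z|\le\CC|\zeta|$. Here and below the constants do not depend on $T$.

We first show that, for $\Xi\in\{M,Q\}$ and large $T$,
\begin{equation}\label{eq.hazard}
\PP(\Xi>y-x)\le e^{\CC x}\,\PP(\Xi>y),\qquad y\in[T,2T],\ x\ge0 .
\end{equation}
The time $t=\pi T$ alone gives $\PP(\Xi>y)\ge e^{-\CC T}$, which settles the case $x\ge y/2$. Next, $\Xi$ is a convex function of a standard normal vector. By Ehrhard's inequality \cite{Ehr}, the function $\chi(y)=\Phi^{-1}(\PP(\Xi\le y))$ is concave. The lower bound above gives $\chi^2(y)\le\CC T$. Since $\Xi\le\CC|\zeta|+2\sqrt T|\xi_n|$, we also have $\chi(y/2)>0$. Thus $\chi(y-x)\ge(1-2x/y)\chi(y)$ for $x\le y/2$, and \eqref{eq.hazard} follows from \eqref{eq.psi}.

Given $S_n$, the process $Z$ is nonnegative at a maximizer of $S_n(t)-ct$ with probability at least $1/2$. So $\PP(M>T)\le2\PP(Q>T)$. Since $Q\le M+\CC|\zeta|$, inequality \eqref{eq.hazard} gives
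\[
\PP(|\zeta|>K\mid Q>T)\le2\,\EE\big(e^{\CC|\zeta|};\,|\zeta|>K\big).
\]
Also $\PP(|\xi_n|>K\sqrt T\mid Q>T)\le e^{\CC T-K^2T/2}$. Given $\ve>0$, we can therefore fix $K$ such that, for large $T$, the event
\[
E=\{|\zeta|\le K,\ |\xi_n|\le K\sqrt T\}
\]
satisfies $\PP(E\mid Q>T)\ge1-\ve$.

By Kronecker's theorem, the points $(j/T_k\bmod2\pi)_{k<n}$, $j=0,1,\dots$, are dense in the torus. Each block of consecutive points is a translate of the initial block of the same length. Hence there is $\ell$ such that, whenever $|\zeta|\le K$, every interval of length $\ell$ contains an integer $j$ with $Z(j)\ge\sup Z-\ve$.

On $E\cap\{Q>T\}$ we have $M>0$ for large $T$. So $S_n(t)-ct$ attains its maximum over $[0,\infty)$ at some $\tau>0$, where its derivative vanishes. Moreover $|S_n''|\le K/T$ on $E$. Choosing $j\in[\tau,\tau+\ell]$ as above, we obtain for large $T$
\[
Q_{1,X_n}\ge M-\frac{K\ell^2}{2T}+\sup Z-\ve\ge Q-2\ve .
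\]
By \eqref{eq.hazard}, the probability in \eqref{eq.step} is then at least
\[
\PP(Q>T+2\ve\mid Q>T)-\ve\ge e^{-2\CC\ve}-\ve .
\]
This proves \eqref{eq.step}.

\smallskip
\noindent\emph{Passage to the infinite sum.}
Take $T_n$ so large that \eqref{eq.hazard} holds and the probability in \eqref{eq.step} exceeds $1-1/n$. For $t\ge0$,
\[
|X(t)-X_n(t)|\le\Gamma_nt,\qquad \Gamma_n=\sum_{k>n}\frac{|\xi_k|}{k\sqrt{T_k}} .
\]
The paths of $X_n$ are bounded, so $Q_{X_n}$ and $Q_{1,X_n}$ are continuous functions of $c>0$. Consequently $Q_X\to Q_{X_n}$ and $Q_{1,X}\to Q_{1,X_n}$ in probability as $\EE\Gamma_n\to0$, with $X_n$ fixed. By \eqref{eq.hazard}, $Q_{X_n}$ has no atom at $T_n$. Hence there is $\ve_n>0$, depending only on $c,T_1,\dots,T_n$, such that $\EE\Gamma_n\le\ve_n$ implies $\rho_1(T_n)>1-2/n$ for the input $X$.

Choose the $T_n$ inductively, with the additional requirement $\EE|\xi_n|/\sqrt{T_n}\le2^{-n}\min_{k<n}\ve_k$. Then $\EE\Gamma_n\le\ve_n$ for every $n$, and $\rho_1(T_n)\to1$. \qed

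\subsection{Proofs of the lemmas}\label{s.lemmas}
\ \smallskip

\noindent\textbf{Proof of Lemma \ref{l.lattice}.}
Let $U(k)=2Y(k)-2v(k)$. This is the process in \eqref{eq.shift} associated with $2Y$. If the event in the lemma fails, then for $0<|k|\le n$
\[
Y(k)\le\tfrac12(z^2+v(k))\le v(k),\qquad\text{that is,}\qquad U(k)\le0 .
\]
These variables have no atoms, so it suffices to show that
\[
p:=\PP\big(U(k)<0\text{ for }0<|k|\le n\big)\le\PP(|N|\le z)+\frac1{n+1}.
\]
We use a finite version of the formula in \cite{DY,DH} that expresses a discrete Pickands constant through the probability of a maximum at the origin. Splitting according to the location of the maximum and applying \eqref{eq.shift}, we get
\[
\EE\max_{0\le j\le n}e^{U(j)}\ge\sum_{j=0}^n\EE\big(e^{U(j)};\ U(i)<U(j)\text{ for }0\le i\le n,\ i\ne j\big)\ge(n+1)p .
\]
On the other hand, again by \eqref{eq.shift},
\[
\EE\max_{0\le j\le n}e^{U(j)}\le1+\sum_{j=0}^{n-1}\EE\big(e^{U(j+1)}-e^{U(j)}\big)_+=1+n\,\EE\big(e^{U(1)}-1\big)_+ .
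\]
Since $U(1)$ has the law of $2zN-2z^2$, the last expectation is $\Phi(z)-\Phi(-z)$. Comparing the two bounds proves the claim. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l.sum}.}
We first show that, for all large $u$ and all $0<s<t$,
\begin{equation}\label{eq.pair}
\PP(A_s\cap A_t)\le\big(\PP(A_s)+\PP(A_t)\big)\,(1+h^2)^{-\CC\theta_u^2},\qquad h=t-s .
\end{equation}
Let $m=\min(m_s,m_t)$. If $m_t^2>2m^2$, then $\PP(A_t)\le\Psi(m)e^{-m_t^2/4}$ by \eqref{eq.psi}. By \eqref{eq.log}--\eqref{eq.m},
\[
m_t^2\ge\theta_u^2\sigma^2(t)\ge\CC\theta_u^2\ln(1+t^2)\ge\CC\theta_u^2\ln(1+h^2),
\]
so \eqref{eq.pair} holds in this case.

Suppose now that $m_t^2\le2m^2$. Put $Z_s=X(s)/(u+cs)$ and $w^2=\Var(Z_t-Z_s)$. On $A_s\cap A_t$ the variable $(Z_s+Z_t)/2$ exceeds $1$, and its variance is at most $m^{-2}-w^2/4$. Thus
\[
\PP(A_s\cap A_t)\le\Psi\big(\sqrt{m^2+m^4w^2/4}\big)\le\Psi(m)e^{-m^4w^2/8}.
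\]
By \eqref{eq.m}, $m^2\ge\theta_u(u+ct)/2$. Hence $m^2w\ge\theta_u\Delta/2$, where
\[
\Delta^2=\Var\big(X(t)-(1+\lambda)X(s)\big),\qquad \lambda=\frac{ch}{u+cs}.
\]
It remains to check that $\Delta^2\ge\CC\ln(1+h^2)$. If $h\le1$, then for large $u$
\[
\Delta\ge\sigma(h)-\lambda\sigma(s)=\sigma(h)-ch/m_s\ge c_0h/2 .
\]
If $h>1$, we use $\Delta^2=\int|e^{i\omega t}-(1+\lambda)e^{i\omega s}+\lambda|^2\nu(d\omega)$. Here
\[
|e^{i\omega t}-(1+\lambda)e^{i\omega s}+\lambda|\ge|e^{i\omega h}-1-\lambda|-\lambda\ge1-\cos\omega h,
\]
and \eqref{eq.log} applies. This proves \eqref{eq.pair}.

The sum in the lemma is finite, since $\PP(A_t)\le e^{-\theta_u(u+ct)/2}$. Suppose that $s<t$ are $k$ places apart in the increasing enumeration of $G(u)$. Then the sets $s+F_s$ and $t+F_t$ are at distance at least $k\delta_u/2$. By \eqref{eq.pair},
\[
\sum_{s<t}\PP\big(A_s(F_s)\cap A_t(F_t)\big)\le2K^2\sum_{k\ge1}\Big(1+\frac{k^2\delta_u^2}4\Big)^{-\CC\theta_u^2}\sum_s\PP(A_s(F_s)).
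\]
For large $u$, Bernoulli's inequality bounds the sum over $k$ by $\sum_{k\ge1}4/(\CC\theta_u^2\delta_u^2k^2)$, which tends to $0$. The Bonferroni inequalities complete the proof. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l.local}.}
Choose $S\ge1$ such that the first quotient in \eqref{eq.beta} is at most $b$ for $s\ge S$ and $0<h\le1/S$. For such $s$ and $h$,
\begin{equation}\label{eq.second}
d_s(h)+d_s(-h)\ge-(1+b)\vt_s^2\sigma^2(h).
\end{equation}
Suppose that the claim fails along a sequence of triples $(u,s,F)$ with $u\to\infty$. We may take $K$ to be an integer. Write $\vt=\vt_s$ and $F=\{h_j:|j|\le K\}$, with $h_{-j}=-h_j$ and repetitions allowed. By \eqref{eq.lin}, $\vt|h_j|\le K/c_0$ for large $u$, so \eqref{eq.second} applies on $F$. Also $\sigma(h_j)/\sigma(s)\le K/m_s\to0$. Hence \eqref{eq.exact} applies, and its denominators tend to $1$.

Pass to a subsequence along which $d_s(h_j)\to d_j\in[-\infty,\infty]$ and $(\vt X(h_j))_j$ converges in law to a centered Gaussian vector $(Y_j)_j$, with variances $v_j$. Define
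\[
f(x)=\EE\max_{|j|\le K}e^{Y_j+x_j},\qquad x\in\R^{2K+1}.
\]
The variances are bounded, so $\Pi^b_\vt(F)\to f(-(1+b)v/2)<\infty$.

Suppose that some $d_j=+\infty$. Since $\Var(\vt R_s(h_j))\le K^2$, the variable $W$ in \eqref{eq.exact} tends to infinity in probability. Then $\PP(A_s(F))/\PP(A_s)\to\infty$ by \eqref{eq.psi}, a contradiction.

Otherwise, \eqref{eq.second} shows that all $d_j$ are finite and that $d_j+d_{-j}\ge-(1+b)v_j$. The difference between $\vt R_s(h_j)$ and $\vt(X(s+h_j)-X(s))$ has standard deviation
\[
\frac{\vt|k_s(h_j)|}{\sigma(s)}=\frac{|d_s(h_j)+\vt ch_j|}{m_s}\to0 .
\]
Thus $W$ converges in law to $\max_j(Y_j+d_j)$. By \eqref{eq.psi} and Fatou's lemma,
\[
\liminf\ \PP(A_s(F))/\PP(A_s)\ge f(d).
\]
The function $f$ is convex and nondecreasing in each coordinate. It is invariant under the reflection $j\mapsto-j$, because $X(-\,\cdot)$ has the law of $X$. Therefore
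\[
f(d)\ge f\big((\tfrac12(d_j+d_{-j}))_j\big)\ge f(-(1+b)v/2)=\lim\Pi^b_\vt(F),
\]
which is again a contradiction. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l.conv}.}
Let $q$ be the smallest positive solution of $\vt\sigma(q)=1$. Put $Y(t)=\vt X(qt)$, and let $v$ be its variance. Then $v(t)\to|t|^{2H}$ locally uniformly as $\vt\to\infty$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, there is $\eta>0$ such that for large $\vt$
\[
v(t)\le2|t|^H\quad(|t|\le1),\qquad v(t)\ge\tfrac12|t|^H\quad(1\le|t|\le\eta/q).
\]
Fix an integer $T\ge1$. The first bound gives tightness, so $Y$ converges weakly to $B_H$ in $C[-T,T]$. Combined with Dudley's bound and the Borell--TIS inequality, it also shows that $\EE\exp(2\sup_{[-T,T]}Y)$ stays bounded. Hence
\[
\Pi_\vt^b([-qT,qT])\to\EE\sup_{|t|\le T}e^{B_H(t)-(1+b)|t|^{2H}/2}.
\]
By \eqref{eq.shift}, $\EE\sup_{[k,k+1]}e^{Y-v/2}=\EE\sup_{[0,1]}e^{Y-v/2}\le\CC$. So the range $T\le|t|\le\eta/q$ contributes at most $2\CC\sum_{k\ge T}e^{-bk^H/4}$ to $\Pi^b_\vt([-\eta,\eta])$. Letting $T\to\infty$ proves the convergence and the finiteness of the limit. By self-similarity, $\cP^b_{B_H}=\EE e^{M/(1+b)}$ with $M=\sup_{t\in\R}(B_H(t)-|t|^{2H}/2)$. Continuity in $b$ follows by dominated convergence. \qed

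\end{document}
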